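# Sharp Noise Exponents for Phase Retrieval from One, Two, or Boundedly Many Shifts of a Fixed Periodic Grating

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery, up to a global phase, of a function in $H^s(\mathbb R^D)$ supported in $[-\pi,\pi]^D$. The data are its Fourier magnitudes at integer frequencies after masking by shifts of a nowhere vanishing periodic grating of class $C^r$. For noise of size $\eta$ in each pattern, we determine the best attainable worst-case error, up to logarithmic factors, in two regimes. With one or two shifts it is $\eta^{1-r/s}$ if $r<s$, and uniqueness fails if $r>s$. With $24\lceil\max(r,s)\rceil-12$ shifts, placed according to the target resolution, it is $\eta^{s/(s+r)}$, and further shifts do not improve the exponent. The upper bounds are attained in polynomial time with a randomly constructed grating that depends only on $r$ and $D$. For $r=0$, one noiseless pattern truncated at frequency $d$ gives error $d^{-s}$ up to logarithms. This power of $d$ is optimal even when phases are measured.**

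***Index Terms*—phase retrieval, spectrogram inversion, coded diffraction patterns, single-shot imaging, Hölder stability, minimax rates.**

## I. Introduction

Perlmutter, Sissouno, Viswanathan and Iwen [1] set the goal of imaging a sample with provable accuracy from a few shifts of one periodic grating. We ask how many shifts this takes and what accuracy they give. Let $f:\mathbb R^D\to\mathbb C$ be supported in $Q:=[-\pi,\pi]^D$, and let $m$ be a known periodic grating. For shifts $t_1,\dots,t_L$ and frequencies $\omega\in\Omega\subseteq\mathbb Z^D$, we observe

$$Y_{\omega,\ell}:=\left|\frac1{(2\pi)^D}\int f(x)\,m(x-t_\ell)\,e^{-\mathrm i\omega\cdot x}dx\right|+\eta_{\omega,\ell}.\tag{1}$$

Apart from normalization and noise, these are the square roots of the measurements in [1]. The real errors $\eta_{\omega,\ell}$ are arbitrary, subject to $\sum_\omega\eta_{\omega,\ell}^2\le\eta^2$ for each $\ell$.

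The answer depends on the relative smoothness of the grating and the sample. Near frequency $d$, a $C^r$ grating can produce coded copies of the low frequencies of $f$ with amplitude about $d^{-r}$. The high frequencies of $f\in H^s$ are superimposed on these copies with amplitude up to $d^{-s}$. One pattern suffices when the copies dominate. A second pattern does not improve the exponent, but a bounded number of small displacements separates the two contributions for every $r$ and $s$.

### A. Notation

Let $[K]:=\{n\in\mathbb Z^D:|n|_\infty\le K\}$. Unless stated otherwise, $\Omega=[d]$ with $d=2^j$, and $\mathbf Y_\ell:=(Y_{\omega,\ell})_{\omega\in\Omega}$. We write $\widehat u(n)=(2\pi)^{-D}\int_Qu\,e^{-\mathrm in\cdot x}dx$ and $\|u\|=\|\widehat u\|_{\ell^2}$. The trigonometric polynomials with spectrum in $[K]$ form the space $V_K$, with orthogonal projection $P_K$. Put

$$\operatorname{dist}(f,g):=\min_\theta\|e^{\mathrm i\theta}f-g\|.$$

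For $s>0$, let $\mathcal F_s$ be the set of functions supported in $Q$ with $\|f\|_{H^s(\mathbb R^D)}\le1$. Their periodizations are bounded in $H^s$ of the torus, so

$$\sum_n|n|^{2s}|\widehat f(n)|^2\le C,\qquad\|f-P_Kf\|\le CK^{-s}.\tag{2}$$

For $r\ge0$, $C^r$ denotes the usual Hölder class, or the $r$ times continuously differentiable functions when $r$ is an integer. For $\alpha,\beta\in\mathbb C^2$, let $\alpha\wedge\beta:=\alpha_1\beta_2-\alpha_2\beta_1$. Operations on arrays are componentwise. The positive constants $C,c,d_0$ may depend on $D,r,s$ and the grating, but never on $f$, $d$ or $\eta$.

### B. Main Results

Fix $r\ge0$. Section II constructs a random grating $m_r\in C^r$ with $\operatorname{Re}m_r\ge\frac14$ and $|m_r|\le1$. Its period is $16\pi$ in $x_1$ and $2\pi$ in the other variables. Almost every realization satisfies the next two theorems for all $s$, $f$, $d\ge d_0$ and admissible noise simultaneously.

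**Theorem 1 (one shift).** *For every $f\in L^2(Q)$, the output $f_e$ of Algorithm 1, which uses only the shift $t_1=0$ of $m_r$, satisfies*

$$\operatorname{dist}(f,f_e)\le C\,d^{r}\log^2d\,\big(\|f-P_Kf\|+\eta\big),$$

*where $K\asymp d/\log^3d$.*

**Remark 1.** On $Q$, the grating $m_r$ agrees with a real $2\pi$-periodic grating with values in $[\frac12,1]$, and Theorem 1 needs only that one. For $r=\eta=0$ and $f\in\mathcal F_s$, the error is $O(d^{-s}\log^{3s+2}d)$.

**Theorem 2 (boundedly many shifts).** *Let $s>0$, $k:=\lceil\max(r,s)\rceil$ and $L_0:=24k-12$. Use the $L_0$ shifts of $m_r$ given in (9), which depend on $d$. For all $f\in\mathcal F_s$ and $\eta\le1$, the output of Algorithm 2 satisfies*

$$\operatorname{dist}(f,f_e)\le C\log^2d\left(\Big(\frac{\log^3d}{d}\Big)^{s}+d^{r}\eta\right).$$

To state the lower bounds, let $E_L(m,s,\eta)$ be the infimum of the worst-case error over all choices of $L$ shifts and all reconstruction maps. Here $\Omega=\mathbb Z^D$, the worst case is taken over $f\in\mathcal F_s$ and admissible noise, and the shifts may depend on $s$ and $\eta$.

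**Theorem 3 (lower bounds).** *Let $m\in C^r$ be any periodic grating, and let $0<\eta\le1$.*

*(a) For every $L$, $E_L\ge c\,\eta^{s/(s+r)}$, with $c$ independent of $L$.*

*(b) Suppose that $m$ vanishes nowhere. If $r<s$, then $E_2\ge c\,\eta^{1-r/s}$. If $r>s$, then for any two shifts there are $f_\pm\in\mathcal F_s$ with identical noiseless data and $\operatorname{dist}(f_+,f_-)\ge c$.*

*(c) If $\Omega=[d]$, every method using $L$ shifts has worst-case error at least $c_Ld^{-s}$ on $\mathcal F_s$, even without noise and with phases measured.*

Taking $d\asymp\eta^{-1/s}$ in Theorem 1 and $d\asymp\eta^{-1/(s+r)}$ in Theorem 2 gives the following.

**Corollary 1.** *For the grating $m_r$ and $0<\eta\le\frac12$,*

$$c\,\eta^{1-r/s}\le E_2\le E_1\le C\,\eta^{1-r/s}\log^{3s+2}(1/\eta)\qquad(r<s),$$

$$c\,\eta^{s/(s+r)}\le E_L\le C\,\eta^{s/(s+r)}\log^{3s+2}(1/\eta)\qquad(L\ge L_0).$$

*No nowhere vanishing periodic $C^r$ grating has a better exponent in either line.*

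### C. Related Work

The algorithm of [1] uses at least four shifts of a trigonometric polynomial. It attains error $O(d^{-(k-3)/2})$ for univariate $C^k$ functions whose Fourier coefficients obey a monotonicity condition. The sequel [2] treats noise and compactly supported masks under a condition of the same kind. Obstructions caused by spectral gaps are studied in [3]. Theorem 3(a) shows that no $C^\infty$ grating admits a Hölder rate on all of $\mathcal F_s$. By using rougher gratings, we dispense with the monotonicity condition.

Cahill, Casazza and Daubechies [4] prove that phase retrieval with infinite-dimensional frames is never uniformly Lipschitz stable. They also obtain Hölder estimates on approximation classes for specially constructed frames. Jaming and Rathmair [5] prove uniqueness on $L^2(\mathbb R)$ with three masks and all real frequencies.

In finite dimensions, Fannjiang [6] proves uniqueness from two oversampled, randomly masked patterns, or from one under constraints on the object. The algorithmic guarantees in [7]–[9] use a number of masks that grows with the dimension. The random convolution result [10] has a sample complexity that depends on the signal. Single-pattern imaging with a known modulator has been demonstrated experimentally [11]–[13]. In particular, [12] uses an illumination with finer structure than the object.

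Several of our ingredients are borrowed. Diffraction orders serve as parallel experiments in [14], and polarization is used in [9], [15]. Our eigenvector step is a form of the cross-relation method of blind channel identification [16]. Small grating displacements are known in interferometry as phase stepping [17]. Sorting coordinates into blocks by size, as in Lemma 1, is familiar from arguments such as [18]. Testing stability on pairs $u\pm v$ is standard [4].

## II. The Grating and Its Discretization

Define four functionals on $\mathbb C^2$ by

$$p_1(\alpha)=\alpha_1,\quad p_2(\alpha)=\alpha_2,\quad p_3(\alpha)=\tfrac12(\alpha_1+\alpha_2),\quad p_4(\alpha)=\tfrac12(\alpha_1+\mathrm i\alpha_2).$$

For each sufficiently large $j$, set

$$d=2^j,\quad B=j^3,\quad K=\Big\lfloor\frac d{50B}\Big\rfloor\ge1,\quad N=4K+1,\quad M=B(2K+1)^D.$$

For $1\le b\le B$ and $1\le a\le4$, let $c_{b,a}:=(d/2+(4b-4+a)N)e_1$. The cubes $c_{b,a}+[2K]$ are disjoint subsets of $[d]$, and their first coordinates lie in $(d/2,d)$.

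Independently for each $j$, draw independent standard complex Gaussian vectors $g_b(n)\in\mathbb C^2$ for $b\le B$ and $n\in[2K]$. Define $w_j=(w_{j,1},w_{j,2})$ by

$$w_{j,1}(x)=\frac1{\sqrt M}\sum_{b,a,n}p_a(g_b(n))e^{\mathrm i(c_{b,a}+n)\cdot x},\qquad w_{j,2}(x)=\frac1{\sqrt M}\sum_{b,n}p_2(g_b(n))e^{\mathrm i(c_{b,1}+n)\cdot x}.$$

Each value of these polynomials is Gaussian with variance at most $16\cdot2^D$. By Bernstein's inequality, their suprema are controlled by their values on a grid of $(Cd)^D$ points. A union bound and the Borel–Cantelli lemma give $\|w_j\|_\infty\le C\sqrt j$ for all $j$, almost surely. Hence $\|w_j\|_{C^r}\le C2^{jr}\sqrt j$. Put

$$h=(h_1,h_2):=(\tfrac34,\tfrac34)+\sum_j\mu_j(w_j+\overline{w_j}),\qquad\mu_j:=c_0\,j^{-2}2^{-jr}.$$

The series converges in $C^r$. We choose $c_0>0$ so that $\frac12\le h_1,h_2\le1$.

Take $0\le\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ on $[-\pi-1,\pi+1]$ and $\sum_{i\in\mathbb Z}\chi(\cdot-4\pi i)=1$. The grating is

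$$m_r(x):=\sum_{i\in\mathbb Z}\chi(x_1-4\pi i)\,p_{1+(i\bmod4)}(h(x)).$$

It consists of four repeating panels $p_a(h)$ and has the properties stated in Section I-B.

Now fix $j$. Let $\iota=(b,n)$ range over the $M$ indices with $b\le B$ and $n\in[K]$. For $u\in V_K$ and for arrays $z=(z_\iota)$, define

$$(Gu)_\iota:=\sum_{n'\in[K]}g_b(n-n')\widehat u(n')\in\mathbb C^2,\qquad\|z\|_{\rm av}^2:=\frac1M\sum_\iota|z_\iota|^2.$$

Since $n-n'\in[2K]$, the convolution theorem gives

$$\widehat{h_1u}(c_{b,a}+n)=\frac{\mu_j}{\sqrt M}\,p_a((Gu)_\iota),\qquad\widehat{hu}(c_{b,1}+n)=\frac{\mu_j}{\sqrt M}(Gu)_\iota.\tag{3}$$

The entries of $Gu$ can be strongly dependent. Nevertheless, their empirical statistics are close to Gaussian, uniformly in $u$.

**Lemma 1.** *Let $\psi:\mathbb C^2\times\mathbb C^2\to\mathbb R$ be 1-Lipschitz. With probability at least $1-C/N$, all unit vectors $u,v\in V_K$ satisfy*

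$$\Big|\|\psi(Gu,Gv)\|_{\rm av}-\big(\mathbb E\,\psi((Gu)_\iota,(Gv)_\iota)^2\big)^{1/2}\Big|\le C\Big(\frac{\log N}{\sqrt B}+\frac1N\Big).$$

*Here $C$ depends only on $D$, and the expectation does not depend on $\iota$.*

*Proof.* Let $\Lambda=N^D$. For $t\in\mathbb Z_N^D$, let $\xi_{b,t}\in\mathbb C^2$ and $z_t\in\mathbb C^2$ be the unitary discrete Fourier transforms of $g_b$ and $(\widehat u,\widehat v)$. The $\xi_{b,t}$ are independent standard Gaussians, and $\sum_t|z_t|^2=2$. As a $2\times2$ matrix,

$$(Gu,Gv)_\iota=T(\xi,z)_\iota:=\sum_te^{2\pi\mathrm in\cdot t/N}\xi_{b,t}z_t^{\mathsf T}.$$

For arbitrary arrays $\xi$ and $z$, Parseval's identity gives

$$\|T(\xi,z)\|_{\rm av}^2\le\frac{2^D}B\sum_{b,t}|\xi_{b,t}|^2|z_t|^2.\tag{4}$$

*One increment.* Consider a triple $(z',z'',\Sigma)$, where $z',z''$ have disjoint supports and $\Sigma\in\mathbb C^{2\times2}$. Let $\gamma$ be an independent $2\times2$ standard complex Gaussian matrix, and put

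$$S:=\big(\mathbb E_\gamma\|\psi(T(\xi,z'+z'')+\gamma\Sigma)\|_{\rm av}^2\big)^{1/2},\qquad\bar S:=(\mathbb E''S^2)^{1/2}.$$

Here $\mathbb E''$ integrates the $\xi_{b,t}$ with $t\in\operatorname{supp}z''$. By (4) and Minkowski's inequality, $S$ is Lipschitz in those variables with constant $\lambda=2^{D/2}B^{-1/2}\max_t|z''_t|$.

A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It deviates from its mean by more than $\lambda y$ with probability at most $2e^{-y^2/2}$ [19]. Therefore

$$\mathbb P\big(|S-\bar S|>\lambda(1+y)\big)\le2e^{-y^2/2}.$$

*All increments.* Say that a triple has level $i$ if $z'+z''$ has at most $2^i$ nonzero vectors and all scalar entries of the triple have modulus at most 2. At most $\Lambda^{C2^i}$ such triples have all their entries in $\Lambda^{-3}(\mathbb Z+\mathrm i\mathbb Z)$. Take $y=C'\sqrt{2^i\log\Lambda}$ with $C'$ large. The union bound over these triples and over $0\le i\le\lceil\log_2\Lambda\rceil$ then fails with probability at most $1/\Lambda$.

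By Markov's inequality, $B^{-1}\sum|\xi_{b,t}|^2\le\Lambda^3$ except with probability $2/\Lambda^2$. On this event, (4) shows that rounding a triple toward zero onto the lattice changes $S$ and $\bar S$ by at most $C\Lambda^{-3/2}$. Thus every triple of level $i$ satisfies

$$|S-\bar S|\le C\sqrt{\frac{2^i\log\Lambda}B}\,\max_t|z''_t|+C\Lambda^{-3/2}.\tag{5}$$

*Telescoping.* Given $u,v$, order the indices $t$ by decreasing $|z_t|$. Let $H_i$ contain the first $\min(2^i,\Lambda)$ of them, with $H_{-1}=\emptyset$, and let $I_i=H_i\setminus H_{i-1}$. Let $S_i^2$ be obtained from $\|\psi(Gu,Gv)\|_{\rm av}^2$ by integrating out the $\xi_{b,t}$ with $t\notin H_i$.

For each $\iota$, the terms of $T(\xi,z)_\iota$ with $t\notin H_i$ sum to a matrix distributed as $\gamma\Sigma_i$, where $\Sigma_i=(\sum_{t\notin H_i}\overline{z_t}z_t^{\mathsf T})^{1/2}$. Hence $S_i$ and $S_{i-1}$ are $S$ and $\bar S$ for the triple $(z1_{H_{i-1}},z1_{I_i},\Sigma_i)$, which has level $i$.

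Put $\beta_i=\max_{I_i}|z_t|$. For $i\ge2$, the ordering gives $2^i\beta_i^2\le4\sum_{I_{i-1}}|z_t|^2$. So $\sum_i2^i\beta_i^2\le C$, and Cauchy–Schwarz gives $\sum_i2^{i/2}\beta_i\le C\sqrt{\log\Lambda}$. The two quantities in the lemma are the last $S_i$ and $S_{-1}$. Summing (5) completes the proof. ☐

Define $\Psi(\alpha,\beta):=|\alpha\wedge\beta|/(|\alpha|+|\beta|)$, with $\Psi(0,0)=0$. This function is homogeneous of degree one and locally Lipschitz away from the origin, so it is Lipschitz. Define $\kappa>0$ by $3\kappa=(\mathbb E\Psi(\gamma,\gamma')^2)^{1/2}$, where $\gamma,\gamma'$ are independent standard Gaussians in $\mathbb C^2$. Call a linear map $A$ *admissible* if $\|(A-G)u\|_{\rm av}\le\|u\|/j$ on $V_K$.

**Lemma 2.** *There are numbers $R(\varepsilon)\ge1$ such that the following holds almost surely. For every $\varepsilon>0$, all sufficiently large $j$, all admissible $A,A'$ and all unit $u,v\in V_K$:*

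*(i) $\|Au\|_{\rm av}\le2$;*

*(ii) $\|\Psi(Au,Av)\|_{\rm av}\ge2\kappa$ if $u\perp v$;*

*(iii) $\|1_{\{|Au|\notin[1/R,R]\}}A'v\|_{\rm av}\le\varepsilon$ for all $R\ge R(\varepsilon)$.*

*Proof.* For integers $R,R_1\ge4$, choose a Lipschitz function $\varphi_R$ with values in $[0,1]$ that vanishes on $[2/R,R/2]$ and equals 1 outside $[1/R,R]$. Apply Lemma 1 and Borel–Cantelli to the countably many Lipschitz functions

$$|\alpha|,\qquad\Psi(\alpha,\beta),\qquad(|\beta|-R_1)_++R_1\varphi_R(|\alpha|).$$

For each of them, the deviation is $O(j^{-1/2})$. Replacing $G$ by admissible maps adds $O(1/j)$.

The vector $(Gu)_\iota$ is standard Gaussian, and it is independent of $(Gv)_\iota$ when $u\perp v$. This proves (i) and (ii). The third function dominates $1_{\{|\alpha|\notin[1/R,R]\}}|\beta|$. Its Gaussian root mean square is at most $\varepsilon/2$, whatever the correlation, if we choose $R_1$ and then $R$ large. This proves (iii), whose left side decreases with $R$. ☐

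From now on we fix such a realization and take $j$ large.

## III. Spectral Recovery from One Shift

We will estimate only the complex line spanned by each vector $(GP_Kf)_\iota$. The next lemma shows that these lines determine $P_Kf$ stably up to a scalar.

**Lemma 3.** *Let $A$ be admissible, and let $\nu_\iota\in\mathbb C^2$ be any unit vectors. Let $\mathcal S$ be a set of indices with $\|1_{\mathcal S^c}Aw\|_{\rm av}\le\kappa$ for all unit $w\in V_K$. Put $q(u):=\|1_{\mathcal S}\,(\nu\wedge Au)\|_{\rm av}$, and let $v$ minimize $q$ on the unit sphere of $V_K$. Then*

$$\min_{\lambda\in\mathbb C}\|u-\lambda v\|\le\frac3\kappa\,q(u)\quad\text{for all }u\in V_K.$$

*Proof.* Expanding $\alpha,\beta$ in an orthonormal basis that contains $\nu_\iota$ shows that $\Psi(\alpha,\beta)\le|\nu_\iota\wedge\alpha|+|\nu_\iota\wedge\beta|$. Also $\Psi(\alpha,\beta)\le|\beta|$. By Lemma 2(ii), every unit $w\perp v$ therefore satisfies

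$$q(v)+q(w)\ge\|1_{\mathcal S}\Psi(Av,Aw)\|_{\rm av}\ge\kappa.\tag{6}$$

Write $u=\lambda v+\lambda'w$ with such a $w$ and with $\lambda'\ge0$. Then

$$\kappa\lambda'\le\lambda'q(v)+q(u-\lambda v)\le q(u)+2\|u\|q(v)\le3q(u).\qquad☐$$

The lines come from polarization. Let $\mathcal P(\alpha):=(|p_a(\alpha)|)_{a=1}^4$. For $y\in\mathbb R^4$, let $\Pi(y)$ be the Hermitian matrix with diagonal $(y_1^2,y_2^2)$ and

$$\Pi(y)_{12}=2y_3^2+2\mathrm iy_4^2-\tfrac{1+\mathrm i}2(y_1^2+y_2^2).$$

Then $\Pi(\mathcal P(\alpha))=\alpha\alpha^*$, and consequently

$$\|\Pi(y)-\alpha\alpha^*\|\le C\epsilon(|\alpha|+\epsilon)\quad\text{if }|y-\mathcal P(\alpha)|\le\epsilon.\tag{7}$$

**Lemma 4.** *If $\nu$ is a unit eigenvector for the largest eigenvalue of $\Pi(y)$, then $|\nu\wedge\alpha|\le C|y-\mathcal P(\alpha)|$.*

*Proof.* Let $\epsilon=|y-\mathcal P(\alpha)|$. The claim is trivial unless $\epsilon<c|\alpha|$ for a small $c$. In that case $E=\Pi(y)-\alpha\alpha^*$ has $\|E\|\le C\epsilon|\alpha|\le|\alpha|^2/2$, so the largest eigenvalue $\lambda$ is at least $|\alpha|^2/2$. Taking the wedge product of $\lambda\nu=\alpha(\alpha^*\nu)+E\nu$ with $\alpha$ gives $\lambda|\nu\wedge\alpha|\le\|E\||\alpha|$. ☐

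The scale is read off from the pattern $\mathbf Y_1$ taken at $t_1=0$.

**Lemma 5.** *For a unit vector $v\in V_K$, put*

$$f_e:=\frac{\|\mathbf Y_1\|_{\ell^2}}{\|P_d(h_1v)\|}\,v.\tag{8}$$

*Then $\operatorname{dist}(f,f_e)\le3\|f-\lambda v\|+2\eta$ for every $\lambda\in\mathbb C$.*

*Proof.* We have $\|P_d(h_1v)\|\ge\langle h_1v,v\rangle\ge\frac12$. Since $h_1\le1$, the numbers $\|\mathbf Y_1\|_{\ell^2}$ and $|\lambda|\|P_d(h_1v)\|$ differ by at most $\eta+\|f-\lambda v\|$. Hence $\big|\|f_e\|-|\lambda|\big|\le2\eta+2\|f-\lambda v\|$, and the triangle inequality finishes the proof. ☐

*Proof of Theorem 1.* Let $f_K=P_Kf$, and let $y_\iota,\nu_\iota,v$ be as in Algorithm 1. The frequencies used there are distinct, and $\|h_1(f-f_K)\|\le\|f-f_K\|$. So (3) and Lemma 4 give

$$\|\nu\wedge Gf_K\|_{\rm av}\le C\|y-\mathcal P(Gf_K)\|_{\rm av}\le C\mu_j^{-1}(\|f-f_K\|+\eta).$$

Apply Lemma 3 with $A=G$ and all indices, and then Lemma 5. Finally, $\mu_j^{-1}\le Cd^r\log^2d$. ☐

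---

**Algorithm 1** Polarization and Spectral Recovery

**Input:** The pattern $\mathbf Y_1$ at shift $0$.

**Steps**

1) For $\iota=(b,n)$, set $y_\iota=\mu_j^{-1}\sqrt M\,(Y_{c_{b,a}+n,1})_{a=1}^4$.
2) Let $\nu_\iota$ be a unit eigenvector for the largest eigenvalue of $\Pi(y_\iota)$.
3) Let $v$ be a unit eigenvector for the smallest eigenvalue of the form $\|\nu\wedge Gu\|_{\rm av}^2$ on $V_K$.

**Output:** The function $f_e$ in (8).

---

**Remark 2.** The matrix of the form in Step 3 can be applied by FFTs in $O(d^D\log d)$ operations. Its spectrum lies in $[0,4]$, and by (6) its second smallest eigenvalue is at least $\kappa^2/4$. If the smallest is at least $\kappa^2/8$, then every unit $v$ satisfies the conclusion of Lemma 3. Otherwise the gap is at least $\kappa^2/8$. For any fixed $C$, the shifted power method with a random start then reaches accuracy $d^{-C}$ in $O(\log d)$ steps with high probability. The total cost is $O(d^D\log^2d)$.

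## IV. Phase Stepping

Let $J=6k-3$. We use the $4J=L_0$ shifts

$$t_{a,\tau}:=\Big(\frac\tau d-4\pi(a-1)\Big)e_1,\qquad1\le a\le4,\quad\tau=0,\dots,J-1.\tag{9}$$

For $d\ge J$ and $x\in Q$, we have $m_r(x-t_{a,\tau})=p_a(h(x-\tau e_1/d))$. As before, $\mathbf Y_1$ is the pattern at shift $0$.

For $\iota=(b,n)$, put $\omega=c_{b,1}+n$ and $\zeta_\iota=e^{-\mathrm i\omega_1/d}$. Let $y_\iota\in\mathbb R^{4J}$ list the measurements at frequency $\omega$, multiplied by $\mu_j^{-1}\sqrt M$. For $\mathbb C^2$-valued polynomials $F,W$ of degree less than $k$, define

$$\mathcal M_\iota(F,W):=\big(\mathcal P(F(\tau)+\zeta_\iota^\tau W(\tau))\big)_{\tau=0}^{J-1}.$$

Finally, let

$$A_\tau:=G\sum_{i<k}\frac{(\tau/d)^i}{i!}\partial_1^i.$$

By Lemma 2(i), $\|(A_\tau-G)u\|_{\rm av}\le C(K/d)\|u\|\le Cj^{-3}\|u\|$. So for large $j$, each $A_\tau$ is admissible. The same is true of every map whose $\iota$-th entry is taken from one of the $A_\tau$.

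In the next lemma, $F_\iota$ absorbs the high frequencies of $f$. It may be far larger than $W_\iota$.

**Lemma 6.** *Let $f\in\mathcal F_s$, $f_K=P_Kf$ and $W_\iota(\tau):=(A_\tau f_K)_\iota$. There are polynomials $F_\iota$ of degree less than $k$ such that $\epsilon_\iota:=|y_\iota-\mathcal M_\iota(F_\iota,W_\iota)|$ satisfies*

$$\|\epsilon\|_{\rm av}\le C\Delta,\qquad\Delta:=j^2(K^{-s}+d^r\eta).$$

*Proof.* Up to noise, $y_\iota$ is obtained by applying $\mathcal P$ to the $\omega$-th Fourier coefficients of $\mu_j^{-1}\sqrt M\,h(\cdot-\tau e_1/d)f$. The noise contributes at most $C\mu_j^{-1}\eta$ in $\|\cdot\|_{\rm av}$.

By (3), the contribution of $f_K$ to this coefficient is $\zeta_\iota^\tau\,(G[f_K(\cdot+\tau e_1/d)])_\iota$. By Taylor's formula, Lemma 2(i) and (2), replacing it by $\zeta_\iota^\tau W_\iota(\tau)$ costs at most

$$Cd^{-k}\|\partial_1^kf_K\|\le Cd^{-k}K^{k-s}\le CK^{-s}.$$

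For the contribution of $f-f_K$, use the uniform expansion

$$h(x-\tau e_1/d)=\sum_{0\le i<\lceil r\rceil}\frac{(-\tau/d)^i}{i!}\partial_1^ih(x)+O(d^{-r}).$$

The sum, which is empty if $r=0$, produces the polynomial $F_\iota(\tau)$. By Parseval's identity, the remainder costs at most $C\mu_j^{-1}d^{-r}\|f-f_K\|\le Cj^2K^{-s}$. Since $\mathcal P$ is Lipschitz, the lemma follows. ☐

The data $\mathcal M_\iota(F,W)$ need not determine $|W|$. For example, the constant pairs $(\alpha,0)$ and $(0,\alpha)$ give the same data. They do control the direction of $W$, with a bound independent of the size of $F$.

**Lemma 7.** *Suppose that $|\mathcal M_\iota(F,W)-\mathcal M_\iota(F',W')|\le\epsilon$. Let $\tau_*\in\{0,\dots,J-1\}$ maximize $|F'(\tau)|+|W'(\tau)|$. Then, at $\tau=\tau_*$,*

$$|W\wedge W'|\le C\epsilon\,(|W|+|W'|).$$

*Proof.* Let $\rho$ be the maximum. If $\rho\le\epsilon$, the claim is immediate, so assume $\rho>\epsilon$. Define the matrix polynomials

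$$X=FW^*-F'W'^*,\qquad Z=FF^*+WW^*-F'F'^*-W'W'^*.$$

They have degree at most $2k-2$ in the real variable $\tau$. For $|z|=1$,

$$(F+zW)(F+zW)^*-(F'+zW')(F'+zW')^*=Z+\bar zX+zX^*.\tag{10}$$

Write $\zeta=\zeta_\iota$. By (7), the matrix (10) has norm at most $C\epsilon\rho$ when $z=\zeta^\tau$ and $\tau=0,\dots,J-1$.

The $J$ sequences $\tau^i$, $\tau^i\zeta^\tau$, $\tau^i\bar\zeta^\tau$ with $0\le i\le2k-2$ form a basis of solutions of the recurrence with characteristic polynomial $((z-1)(z-\zeta)(z-\bar\zeta))^{2k-1}$. They are therefore linearly independent on $\{0,\dots,J-1\}$. Since $\zeta=e^{-\mathrm i\theta}$ with $\theta$ in the compact interval $[\frac12,1]$, the inverse of their evaluation matrix is uniformly bounded. It follows that $\|X(\tau_*)\|+\|Z(\tau_*)\|\le C\epsilon\rho$.

Now evaluate everything at $\tau_*$. Suppose first that $|F'|\ge\rho/2$. Applying $X$ to the vector $(-\overline{W_2},\overline{W_1})^{\mathsf T}$ gives $|F'|\,|W\wedge W'|\le C\epsilon\rho|W|$, which proves the claim.

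Otherwise $|W'|\ge\rho/2$. Since $\det(\alpha\alpha^*-\beta\beta^*)=-|\alpha\wedge\beta|^2$, equation (10) yields

$$|(F+zW)\wedge(F'+zW')|\le C\epsilon\rho\quad\text{for all }|z|=1.$$

The coefficient of $z^2$ in this polynomial is $W\wedge W'$. Hence $|W\wedge W'|\le C\epsilon\rho\le2C\epsilon|W'|$. ☐

Lemma 7 gives an accurate direction when $|W_\iota|$ is neither very small nor very large. Algorithm 2 uses its current estimate to discard the other indices. Its thresholds are

$$R:=R(\kappa/J),\qquad\varepsilon':=\frac\kappa{36R^2J^2},\qquad R':=\max\{2R,R(\varepsilon')\}.$$

---

**Algorithm 2** Phase Stepping and Trimmed Spectral Recovery

**Input:** The patterns at the shifts (9).

**Steps**

1) Let $\sigma=\|\mathbf Y_1\|_{\ell^2}$. If $\sigma=0$, return $0$.
2) For each $\iota$, minimize $|y_\iota-\mathcal M_\iota(F',W')|$ subject to $|W'(\tau)|\ge\sigma/(2R')$ for $\tau=0,\dots,J-1$.
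3) For that minimizer, let $\tau_\iota$ maximize $|F'(\tau)|+|W'(\tau)|$. Set $\nu_\iota=W'(\tau_\iota)/|W'(\tau_\iota)|$ and $(Au)_\iota=(A_{\tau_\iota}u)_\iota$.
4) Start from any unit $v\in V_K$, and repeat the following $\lceil sj\rceil$ times. Set
$$\mathcal S=\{\iota:1/R\le|(A_\tau v)_\iota|\le R\text{ for all }\tau\},$$
and replace $v$ by a unit minimizer of $q(u)=\|1_{\mathcal S}\,(\nu\wedge Au)\|_{\rm av}$.

**Output:** The function $f_e$ in (8).

---

The minimum in Step 2 exists, because the linear independence used in Lemma 7 makes the misfit coercive.

*Proof of Theorem 2.* Let $\delta=CK^{-s}$ be the bound in (2). If $\|f_K\|\le4(\delta+\eta)$, Lemma 5 with $\lambda=0$ proves the theorem. Otherwise, since $\frac12\|f_K\|\le\|P_d(h_1f_K)\|\le\|f_K\|$, we have

$$\tfrac14\|f_K\|\le\sigma\le\tfrac54\|f_K\|.\tag{11}$$

Put $u=f_K/\|f_K\|$ and

$$\mathcal B:=\{\iota:|(A_\tau u)_\iota|\notin[1/R',R']\text{ for some }\tau\}.$$

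*Indices outside $\mathcal B$.* By (11), the pair $(F_\iota,W_\iota)$ from Lemma 6 is feasible in Step 2. Its data therefore differ from those of the minimizer by at most $2\epsilon_\iota$. Moreover, $|W_\iota(\tau_\iota)|/|W'(\tau_\iota)|\le8R'^2$. Lemma 7 gives

$$|\nu_\iota\wedge(Af_K)_\iota|\le C\epsilon_\iota\qquad(\iota\notin\mathcal B).\tag{12}$$

*Indices in $\mathcal B$.* Consider one repetition of Step 4, taking $v$ to $v^+$. The set $\mathcal S$ does not depend on the phase of $v$, so we may assume $\|u-v\|=\operatorname{dist}(u,v)$. Let $\rho_\iota=\max_\tau|(A_\tau(u-v))_\iota|$.

If $\iota\in\mathcal S\cap\mathcal B$, then $\rho_\iota\ge1/(2R)$, because $R'\ge2R$. Thus $|(Au)_\iota|\le R+\rho_\iota\le3R^2\rho_\iota$. Applying Lemma 2(iii) to the $J^2$ pairs $(A_\tau,A_{\tau'})$ gives

$$\|1_{\mathcal S\cap\mathcal B}\,(\nu\wedge Au)\|_{\rm av}\le3R^2J^2\varepsilon'\|u-v\|=\frac\kappa{12}\|u-v\|.\tag{13}$$

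*Contraction.* By Lemma 2(iii) and the choice of $R$, the set $\mathcal S$ satisfies the hypothesis of Lemma 3. For unit vectors, $\operatorname{dist}(u,v^+)\le\sqrt2\min_\lambda\|u-\lambda v^+\|$. Combining Lemmas 3 and 6 with (12) and (13), we obtain

$$\operatorname{dist}(u,v^+)\le\frac{3\sqrt2}\kappa\,q(u)\le\frac{C\Delta}{\|f_K\|}+\frac12\operatorname{dist}(u,v).$$

After $\lceil sj\rceil$ repetitions, $\min_\lambda\|f_K-\lambda v\|\le C\Delta+Cd^{-s}\le C\Delta$. Lemma 5 and (2) now give $\operatorname{dist}(f,f_e)\le C\Delta$, which is the asserted bound. ☐

**Remark 3.** For fixed $D,r,s$, Algorithm 2 can be run in time polynomial in $d$. The proof tolerates an additive error $d^{-s}$ in each minimization. Step 2 has a fixed number of variables. For $\iota\notin\mathcal B$, the true pair has size at most $d^C$, and by (11) it satisfies the constraint with margin $cd^{-s}$. A grid search of mesh $c'd^{-s}$ therefore suffices. We do not claim that this implementation is practical.

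## V. Lower Bounds

Suppose that $f_\pm\in\mathcal F_s$ have noiseless patterns within $\eta$ of each other at each shift. Then one data set is admissible for both, and every method has error at least $\frac12\operatorname{dist}(f_+,f_-)$. We construct such pairs. The first construction shows why a second shift does not improve the exponent.

**Lemma 8.** *Let $\phi(x)=1_Q(x)\prod_i(1+\cos x_i)^{k+1}$. There is $n_0=n_0(k,D)$ with the following property. For any continuous $m^{(1)},m^{(2)}$ without zeros on $Q$, there is $p\in V_{n_0}$ with $\|\phi p\|=1$ such that $u=\phi/m^{(1)}$ and $v=\phi p/m^{(2)}$ are orthogonal and*

$$\big|\widehat{m^{(\ell)}(u+v)}\big|=\big|\widehat{m^{(\ell)}(u-v)}\big|\quad\text{on }\mathbb Z^D,\qquad\ell=1,2.$$

*Proof.* The required identities are

$$\operatorname{Re}\Big(\widehat{m^{(\ell)}u}(\omega)\,\overline{\widehat{m^{(\ell)}v}(\omega)}\Big)=0.$$

They are homogeneous and real-linear in $p$. For $\ell=1$, they hold automatically outside $[k+1]$, because $m^{(1)}u=\phi$. For $\ell=2$, they hold automatically outside $[n_0+k+1]$, because $m^{(2)}v=\phi p$. Including orthogonality, we have at most

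$$(2k+3)^D+(2n_0+2k+3)^D+2$$

real equations in $2(2n_0+1)^D$ real unknowns. For large $n_0$ there is a nonzero solution, which we normalize by a real factor. ☐

*Proof of Theorem 3.* (a) Fix $u\in C^\infty$ supported in the interior of $Q$, with $\|u\|=1$. For a large integer $\rho$, let $v=e^{\mathrm i\rho x_1}u$ and $f_\pm=c\rho^{-s}(u\pm v)\in\mathcal F_s$. Since $\langle u,v\rangle\to0$ as $\rho\to\infty$, we have $\operatorname{dist}(f_+,f_-)\ge c\rho^{-s}$.

Let $U$ and $V=U(\cdot-\rho e_1)$ be the Fourier coefficients of $m(\cdot-t)u$ and $m(\cdot-t)v$. By Jackson's inequality, the part of $U$ on $|\omega|_\infty\ge\rho/2$ has $\ell^2$ norm at most $C\rho^{-r}$, uniformly in $t$. Every $\omega$ is at distance at least $\rho/2$ from $0$ or from $\rho e_1$, and

$$\big||U+V|-|U-V|\big|\le2\min(|U|,|V|).$$

Hence the patterns of $f_\pm$ differ by at most $C\rho^{-s-r}$ at every shift. Take $\rho$ to be about a large constant times $\eta^{-1/(s+r)}$.

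(b) The case $r=0$ is contained in (a), so let $r>0$. Apply Lemma 8 with $m^{(\ell)}=m(\cdot-t_\ell)$. All bounds below are uniform in the two shifts. By orthogonality,

$$\operatorname{dist}(u+v,u-v)\ge2\min(\|u\|,\|v\|)\ge c.$$

We have $\phi\in C^{2k+1}(\mathbb R^D)$ and $1/m\in C^r$, and $p$ lies in a fixed bounded subset of $V_{n_0}$. Thus $u$ and $v$ are bounded in $C^r(\mathbb R^D)$. If $r>s$, they are bounded in $H^s$, and $f_\pm=c(u\pm v)$ prove the claim.

Let $r<s$. Take a smooth Littlewood–Paley decomposition $1/m=\sum_{i\ge0}\psi_i$, so that $\|\nabla^a\psi_i\|_\infty\le C_a2^{i(a-r)}$. Define $u_\rho,v_\rho$ by replacing $1/m$ with $\sum_{2^i\le\rho}\psi_i$ in $u,v$. Then

$$\|u-u_\rho\|+\|v-v_\rho\|\le C\rho^{-r}.$$

By interpolation between $L^2$ and $H^k$, the $i$-th terms of $u_\rho$ and $v_\rho$ have $H^s$ norm at most $C2^{i(s-r)}$. Therefore $f_\pm=c\rho^{r-s}(u_\rho\pm v_\rho)$ belong to $\mathcal F_s$.

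For large $\rho$, their distance is at least $c\rho^{r-s}$. Their two patterns differ by at most $C\rho^{r-s}\rho^{-r}=C\rho^{-s}$. Take $\rho$ to be a large constant times $\eta^{-1/s}$.

(c) Place more than $L(2d+1)^D$ disjoint translates of one smooth bump of width $c_L/d$ inside $Q$. Some nonzero linear combination $f$ makes all the integrals in (1) vanish. Disjointness and interpolation give $\|f\|_{H^s}\le C_Ld^s\|f\|$. Normalize $f$ in $H^s$ and compare it with $0$. ☐

## VI. Future Work

We have not determined the exponent for $3\le L<L_0$ when $r>0$. For $r,s\le1$, the least number of shifts that attains $s/(s+r)$ with a nowhere vanishing grating lies between 3 and 12. It is also open whether this exponent can be attained with finitely many shifts that do not depend on the resolution, or with a grating whose period equals the width of the sample. Lemma 8 relies on integer sampling and on the absence of zeros, so oversampled patterns and partly opaque gratings may behave differently with two shifts. Finally, we have not optimized the logarithmic factors or tested the algorithms numerically.
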